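# Square-Root and Fourth-Root Bounds on the Gradient Consistency of Lower Level Smoothing in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for bilevel programs replace the lower level solution mapping by differentiable approximations. For the barrier smoothing of Xu, Dai, Liu and Wang, the limiting Jacobians are known to lie in an outer estimate of the Clarke Jacobian. We determine how close they are to the Clarke Jacobian itself, and how close they can be made. We assume linear independence and the strong second-order sufficient condition, with at most $k$ constraints violating strict complementarity. Distances are measured direction by direction, in the norm of the Lagrangian Hessian, relative to the radius of the Clarke Jacobian. For $k\ge5$, the worst-case distance of the barrier smoothing lies between $\sqrt{k-4}/2$ and $\sqrt{k/2}$. Among all smoothings that depend on the upper level variable only through the data of the lower level problem, the best worst-case distance $\gamma_k$ satisfies
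$$\frac{\lfloor\sqrt k\rfloor-3}{2}\le\gamma_k^2\le\frac{\sqrt k-1}{2}.$$
Thus the barrier can be improved by a factor of order $k^{1/4}$, and by no more. The lower bounds come from bound-constrained strongly convex quadratic programs with one upper level variable. They also yield smoothed problems whose local minimizers converge to nonstationary points, with residuals of the same orders.

## 1 Introduction

Many methods for bilevel programs eliminate the lower level variable and minimize
$$\varphi(x):=F(x,y(x)),$$
where $x\in\mathbb R^d$ and $y(x)\in\mathbb R^l$ solves
$$\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0.\tag{P$_x$}$$
Here $g$ takes values in $\mathbb R^m$. We assume that $F$, $f$, $\nabla_yf$, $g$ and $\nabla_yg$ are continuously differentiable.

A constraint is *degenerate* if it is active and has a zero multiplier. In the presence of degenerate constraints, $y(\cdot)$ is usually not differentiable. One then replaces it by smooth mappings $y_r$ and lets $r\downarrow0$. The quality of the points obtained depends on where the limits of $\nabla y_r(x)$ lie.

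### 1.1 Existing Results

A smoothing is gradient consistent if these limits belong to the Clarke Jacobian $\partial y(\bar x)$; see [3, 4]. Convolution in $x$ has this property, but it averages the solutions of many lower level problems. Barrier smoothing solves only one. It was used for equilibrium constraints in [7], and more recently for bilevel programs in [9, 10, 16]. Jiang et al. [10] proved that the smoothed hypergradients converge at points of strict complementarity.

Xu, Dai, Liu and Wang [16] treated degenerate points. Their Theorem 3.2 places every limiting Jacobian in a set $M(\bar x)$, introduced by Dai and Zhang [6] as an outer estimate of the Clarke Jacobian of the primal-dual solution. Their stationarity concepts are defined through this estimate. For quadratic programs, Pfrommer et al. [13, Lemma 4.6] expressed the barrier Jacobian as a convex combination of the Jacobians attached to all active sets. Both descriptions involve active sets that the solution may never visit.

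It is known that derivatives assembled by a chain rule can fall outside the Clarke Jacobian. See Kakade and Lee [12] and the theory of conservative Jacobians [1, 2]. Yang, Jiang and Yue [17] showed that a bilevel penalty iteration can converge to a point that is not Clarke stationary, and they repaired it by perturbing $x$ at random.

### 1.2 Research Motivation and Contributions

These results do not say how large the discrepancy is. Even with two degenerate constraints, the set $M(\bar x)$ can be arbitrarily large compared with $\partial y(\bar x)$ (Remark 3.1). It is therefore unclear whether the barrier Jacobians can be controlled by the true Clarke Jacobian, or whether another smoothing would do better.

We call a smoothing *$\gamma$-consistent* if, in every direction $h$, its limiting Jacobians lie within $\gamma$ radii of the set $\partial y(\bar x)h$ (Definition 2.1). Under Assumption 2.1, with at most $k$ degenerate constraints, we prove the following.

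(i) **The barrier has order $k^{1/2}$.** The smoothing of [16] is $\sqrt{k/2}$-consistent. The constant does not depend on the dimensions or on any condition number. For $k\ge5$ it cannot be reduced below $\sqrt{k-4}/2$ (Theorems 3.1 and 3.2).

(ii) **No pointwise smoothing beats order $k^{1/4}$.** A smoothing is *pointwise* if $y_r(x)$ is determined by the data of the single problem $(\mathrm P_x)$. For $k\ge16$, no such smoothing can guarantee $\gamma^2<(\lfloor\sqrt k\rfloor-3)/2$ (Theorem 4.1).

(iii) **This lower bound is asymptotically attained.** For general nonlinear lower level problems, we construct pointwise smoothings with $\gamma^2$ arbitrarily close to $(\sqrt k-1)/2$ (Theorem 4.2). The optimal constant is therefore $(1+o(1))k^{1/4}/\sqrt2$.

(iv) **The same constants govern stationarity.** They bound the Clarke residual at limits of stationary points of the smoothed problems. The lower bounds are realized by limits of local minimizers (Theorem 5.1).

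Section 2 collects the tools and definitions. Section 3 treats the barrier, and Section 4 treats arbitrary pointwise smoothings. Section 5 gives the consequences for bilevel programs, and Section 6 concludes.

We write $\mathbf 1$ for the vector of ones, $e_i$ for a coordinate vector, and $a\circ b$ for the componentwise product. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. An index set used as a subscript selects components or rows.

## 2 Preliminaries

### 2.1 The primal-dual solution mapping and its linearization

Let $\mathcal L=f+u^Tg$. With $z=(y,u,s)$, put
$$\Phi(x,z):=\big(\nabla_y\mathcal L(x,y,u),\ s+g(x,y)\big).$$
The KKT system of $(\mathrm P_x)$ is $\Phi(x,z)=0$, $u\ge0$, $s\ge0$, $u\circ s=0$. Fix a solution $\bar z=(\bar y,\bar u,\bar s)$ at $\bar x$, and define
$$\mathcal I:=\{i:\bar u_i>0\},\qquad\mathcal J:=\{i:\bar u_i=\bar s_i=0\},\qquad\mathcal K:=\{i:\bar s_i>0\}.$$
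Let $G:=\nabla_yg(\bar x,\bar y)$, $H:=\nabla^2_{yy}\mathcal L(\bar x,\bar y,\bar u)$ and $T:=\ker G_{\mathcal I}$.

**Assumption 2.1.** The rows of $G_{\mathcal I\cup\mathcal J}$ are linearly independent, and $H$ is positive definite on $T$.

These are the linear independence constraint qualification and the strong second-order sufficient condition used in [16]. By Robinson's theorem [14, Theorems 2.1 and 4.1], the KKT system has a locally unique Lipschitz solution $z(x)=(y(x),u(x),s(x))$. The solution remains locally unique and Lipschitz when a linear term of $f$ and a constant term of $g$ are added to the parameters.

Set $\|\eta\|_H:=(\eta^TH\eta)^{1/2}$ for $\eta\in T$, and $\|\eta\|_H:=+\infty$ otherwise. For $h\in\mathbb R^d$, let $\mathcal Z(h)$ be the set of solutions $\zeta=(\eta,\mu,\nu)$ of the linearized equation
$$\nabla_x\Phi(\bar x,\bar z)h+\nabla_z\Phi(\bar x,\bar z)\zeta=0.$$
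In particular, $\mathcal Z(0)$ is given by $H\eta+G^T\mu=0$ and $\nu=-G\eta$.

A partition $\sigma=(A,B,C)$ of $\{1,\dots,m\}$ is *admissible* if $\mathcal I\subseteq A$ and $\mathcal K\subseteq C$. Then $B\subseteq\mathcal J$. We put
$$\mathcal Z_\sigma(h):=\{\zeta\in\mathcal Z(h):\nu_A=0,\ \mu_C=0\}.$$

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and that $\sigma$ is admissible.*

(a) *If $\zeta\in\mathcal Z_\sigma(0)$, then $\|\eta\|_H^2=\mu_B^T\nu_B$ and $\nu_B=M_\sigma\mu_B$. Here*
$$M_\sigma:=G_BE(E^THE)^{-1}E^TG_B^T$$
*is positive definite, and the columns of $E$ form a basis of $\ker G_A$.*

(b) *If $\zeta\in\mathcal Z_\sigma(0)$ and $\mu_i\nu_i\le0$ for all $i\in B$, then $\zeta=0$.*

(c) *Let $\zeta^*,\zeta^\circ\in\mathcal Z_\sigma(h)$. Suppose that $\mu^*_i+\lambda_i\nu^*_i=0$ with $\lambda_i>0$ for all $i\in B$. Then*
$$\|\eta^*-\eta^\circ\|_H^2\le\sum_{i\in B}\frac{(\mu_i^\circ+\lambda_i\nu_i^\circ)^2}{4\lambda_i}.\tag{2.1}$$

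**Proof.** (a) We have $\eta\in\ker G_A\subseteq T$ and $\eta^TH\eta=-\mu^TG\eta=\mu_B^T\nu_B$. Write $\eta=E\xi$. Then $E^THE\xi=-E^TG_B^T\mu_B$, which gives $\nu_B=M_\sigma\mu_B$. By linear independence, $G_BE$ has full row rank, so $M_\sigma$ is positive definite.

(b) Part (a) gives $\eta=0$. Hence $\nu=0$ and $G^T\mu=0$. Since $\mu_{\mathcal K}=0$, linear independence gives $\mu=0$.

(c) Apply (a) to $\zeta^*-\zeta^\circ$, and use $ab\le(a+\lambda b)^2/(4\lambda)$ in each term. ∎

The next lemma describes the solution mapping on a small scale.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds, and fix $h\in\mathbb R^d$. Let $x_j\to\bar x$, $\tau_j\to0^+$, $\Phi(x_j,z_j)=0$ and $\|z_j-z(x_j)\|=O(\tau_j)$. Along a subsequence, the functions*
$$t\mapsto\frac{z(x_j+t\tau_jh)-z_j}{\tau_j}$$
*converge locally uniformly to a Lipschitz function $\zeta(t)=(\eta(t),\mu(t),\nu(t))$ on $\mathbb R$. Moreover, $\zeta(t)\in\mathcal Z(th)$, and every difference quotient of $\eta(\cdot)$ belongs to $\partial y(\bar x)h$.*

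**Proof.** The functions have a common Lipschitz constant and are bounded at $t=0$, so the Arzelà–Ascoli theorem gives the limit. The $C^1$ mapping $\Phi$ vanishes at $(x_j,z_j)$ and along the graph of $z(\cdot)$. Subtracting these equations and dividing by $\tau_j$ gives $\zeta(t)\in\mathcal Z(th)$ in the limit.

By the mean value theorem [5, Proposition 2.6.5], $y(x'')-y(x')$ lies in the convex hull of the sets $\partial y(x)(x''-x')$ with $x\in[x',x'']$. The last assertion follows because $\partial y$ is upper semicontinuous with compact convex values. ∎

### 2.2 Smoothings and their consistency constants

Near $\bar x$ we have $g_{\mathcal I}(x,y(x))=0$. Hence $\partial y(\bar x)h$ lies in a translate of $T$, and it has a finite radius
$$R(h):=\min_{c\in\mathbb R^l}\ \max_{V\in\partial y(\bar x)}\|Vh-c\|_H.$$
This radius measures the nonsmoothness of $y$ in the direction $h$.

**Definition 2.1.** Let $y_r$ be $C^1$ mappings that converge to $y$ uniformly near $\bar x$ as $r\downarrow0$. They are *$\gamma$-consistent at $\bar x$* if, whenever $x_j\to\bar x$ and $r_j\downarrow0$, the sequence $\nabla y_{r_j}(x_j)$ is bounded and each of its cluster points $V$ satisfies
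$$\operatorname{dist}_H\big(Vh,\ \partial y(\bar x)h\big)\le\gamma R(h)\qquad\text{for all }h\in\mathbb R^d.\tag{2.2}$$

Gradient consistency implies $0$-consistency, and the two agree when $d=1$. The matrices satisfying (2.2) form a convex set. The definition is invariant under linear changes of the variables $x$ and $y$.

To compare smoothings, we separate the lower level problem from the way in which $x$ enters it.

**Definition 2.2.** A *regular family* consists of problems $(\mathrm P_\theta)$, with $\theta$ in an open subset $\Theta$ of a Euclidean space, and a continuous KKT mapping $Z=(Y,U,S)$ satisfying Assumption 2.1 at every $\theta$. The data are as smooth in $(\theta,y)$ as required in Section 1.

A *pointwise smoothing* of the family is a collection of $C^1$ mappings $Y_r:\Theta\to\mathbb R^l$ converging locally uniformly to $Y$. A *parametrization* is a $C^1$ mapping $x\mapsto\theta(x)\in\Theta$. It produces $y(x)=Y(\theta(x))$ and $y_r(x)=Y_r(\theta(x))$.

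The smoothing is thus chosen before the parametrization. This is the case for barriers, penalties, smoothed complementarity functions, and averages over perturbations of the lower level data. It is not the case for convolution in $x$.

Let $\gamma_k$ be the infimum of all $\gamma$ with the following property: every regular family with at most $k$ degenerate constraints at each $\theta$ has a pointwise smoothing that is $\gamma$-consistent at every point, for every parametrization.

## 3 The consistency of the barrier smoothing

By [16, (3.1)–(3.2)], the smoothing barrier augmented Lagrangian equations are equivalent, for every penalty parameter, to
$$\Phi(x,z)=0,\qquad u>0,\qquad s>0,\qquad u\circ s=r\mathbf 1.\tag{3.1}$$
Under Assumption 2.1, this system has a solution $z^r(x)=(y_r(x),u_r(x),s_r(x))$ for small $r>0$ and $x$ near $\bar x$. It is $C^1$ in $x$ and tends to $\bar z$ as $(x,r)\to(\bar x,0)$ [16, Theorem 3.1]. We also have
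$$\|z^r(x)-z(x)\|=O(\sqrt r).\tag{3.2}$$
Indeed, the components of $p:=\min\{u_r,s_r\}$ are at most $\sqrt r$. The point $(y_r,u_r-p,s_r-p)$ solves a KKT system in which $\nabla_yf$ and $g$ are shifted by $O(\sqrt r)$. Robinson's theorem then gives (3.2), which is also stated in [16, Theorem 3.3].

### 3.1 An upper bound

**Theorem 3.1.** *Suppose that Assumption 2.1 holds with $|\mathcal J|\le k$, where $k\ge1$. Then the barrier smoothing is $\sqrt{k/2}$-consistent at $\bar x$.*

**Proof.** Let $x_j\to\bar x$ and $r_j\downarrow0$. Put $\tau_j:=\sqrt{r_j}$ and $z_j=(y_j,u_j,s_j):=z^{r_j}(x_j)$. We pass to subsequences freely.

(i) *The limiting derivative.* We may assume that $u_{j,i}/\tau_j\to c_i\in[0,\infty]$ for each $i$. Then $s_{j,i}/\tau_j\to1/c_i$. Let $A$, $B$ and $C$ consist of the indices with $c_i=\infty$, $0<c_i<\infty$ and $c_i=0$, respectively. This partition $\sigma$ is admissible.

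Differentiating $u_is_i=r$ gives $\omega_i\mu_i+(1-\omega_i)\nu_i=0$, where $\omega_i=s_i/(u_i+s_i)$. The linear systems defining $\nabla z^{r_j}(x_j)h$ therefore converge to
$$\zeta^*\in\mathcal Z_\sigma(h),\qquad\mu_i^*+c_i^2\nu_i^*=0\quad(i\in B).\tag{3.3}$$
This square system is nonsingular by Lemma 2.1(b). Hence $\nabla y_{r_j}(x_j)$ converges to a matrix $V$ with $Vh=\eta^*$. Every sequence has such a subsequence, so the Jacobians are bounded. It remains to prove (2.2) for this $V$ and a fixed $h$.

(ii) *The limiting solution path.* By (3.2), Lemma 2.2 provides a path $\zeta(t)$. For $i\in A$, we have $u_i(x_j+t\tau_jh)/\tau_j\to\infty$. The corresponding slack is thus eventually zero, and $\nu_i(t)=0$. In the same way, $\mu_i(t)=0$ for $i\in C$. Hence $\zeta(t)\in\mathcal Z_\sigma(th)$.

For $i\in B$, define
$$p_i(t):=1+\mu_i(t)/c_i,\qquad q_i(t):=1+c_i\nu_i(t).$$
These are limits of rescaled exact multipliers and slacks. Therefore $p(t)\ge0$, $q(t)\ge0$ and $p(t)\circ q(t)=0$.

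At a point of differentiability, one of the nonnegative functions $p_i,q_i$ vanishes, and so does its derivative. Thus, for almost every $t$,
$$\dot p(t)^T\dot q(t)=0,\qquad\dot\zeta(t)\in\mathcal Z_\sigma(h),\qquad\dot\eta(t)\in\partial y(\bar x)h.$$

(iii) *A bound on intervals containing zero.* Fix $\varrho>R(h)$, and put $L:=2\sqrt k/\varrho$. Let $a\le0\le b$ with $b-a=L$. Applying Lemma 2.1(a) to $\dot\zeta(t)-\dot\zeta(t')$ gives
$$\int_a^b\!\!\int_a^b\|\dot\eta(t)-\dot\eta(t')\|_H^2\,dt\,dt'=-2\big(p(b)-p(a)\big)^T\big(q(b)-q(a)\big).$$
Since $\dot\eta$ stays in a ball of radius $R(h)$, the left side is at most $2L^2R(h)^2$. By complementarity,
$$p(b)^Tq(a)+p(a)^Tq(b)\le L^2\varrho^2=4k.\tag{3.4}$$

Let $\vartheta:=-a/L$, so that $\vartheta b+(1-\vartheta)a=0$. Then $\vartheta\zeta(b)+(1-\vartheta)\zeta(a)\in\mathcal Z_\sigma(0)$. Let $\bar p,\bar q$ be the corresponding convex combinations of $p$ and $q$. Lemma 2.1(a) gives $(\bar p-\mathbf 1)^T(\bar q-\mathbf 1)\ge0$, and (3.4) gives $\bar p^T\bar q\le4k\vartheta(1-\vartheta)\le k$. With $N(t):=\mathbf 1^T(p(t)+q(t))$, we obtain
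$$\vartheta N(b)+(1-\vartheta)N(a)\le|B|+\bar p^T\bar q\le2k.\tag{3.5}$$
In particular, $N(0)\le2k$.

(iv) *The choice of the interval.* We claim that $N(a)\le2k$ and $N(b)\le2k$ for one of these intervals. If $N(b)=N(b-L)$ for some $b\in[0,L]$, this follows from (3.5). Otherwise $N(b)-N(b-L)$ has a constant sign on $[0,L]$. If the sign is negative, take $[a,b]=[0,L]$. If it is positive, take $[a,b]=[-L,0]$. In both cases, the larger of the two values is $N(0)$.

For this interval, let $\zeta^\circ:=(\zeta(b)-\zeta(a))/L$. Then $\zeta^\circ\in\mathcal Z_\sigma(h)$ and $\eta^\circ\in\partial y(\bar x)h$. By (3.3) and (2.1) with $\lambda_i=c_i^2$,
$$\|Vh-\eta^\circ\|_H^2\le\frac{\|(p+q)(b)-(p+q)(a)\|^2}{4L^2}\le\frac{N(b)^2+N(a)^2}{4L^2}\le\frac k2\varrho^2.$$
The second inequality uses $p+q\ge0$. Letting $\varrho\downarrow R(h)$ completes the proof. ∎

### 3.2 A lower bound

Our examples belong to the regular family
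$$\min_y\ \tfrac12y^TQy-\theta^Ty\quad\text{s.t.}\quad y\ge0,\tag{QP$_\theta$}$$
where $Q\in\mathbb R^{k\times k}$ is symmetric positive definite. Here $s=y$ and $u=Qy-\theta$. At $\theta=0$, all $k$ constraints are degenerate, $T=\mathbb R^k$ and $H=Q$.

**Lemma 3.1.** *Let $\beta\ge0$, $\alpha:=Q\beta\ge0$ and $\varepsilon\in\{-1,1\}^k$. Put*
$$v:=Q(\varepsilon\circ\beta)+\varepsilon\circ\alpha.\tag{3.6}$$
*For the parametrization $\theta(x)=xv$, $x\in\mathbb R$, we have*
$$y(x)=x\,\varepsilon\circ\beta+|x|\beta,\qquad\partial y(0)=\varepsilon\circ\beta+[-1,1]\beta,\qquad R(1)^2=\alpha^T\beta.$$

**Proof.** The stated point has $y_i=(|x|+x\varepsilon_i)\beta_i$ and $u_i=(|x|-x\varepsilon_i)\alpha_i$. These numbers are nonnegative and complementary. The formulas for $\partial y(0)$ and $R(1)$ follow. ∎

We build $Q$ by the block BFGS formula; see [15].

**Lemma 3.2.** *Let $X,\tilde X\in\mathbb R^{k\times n}$, with $\tilde X^TX$ symmetric positive definite. There is a symmetric positive definite $Q$ such that $QX=\tilde X$, and $Qw=w$ whenever $X^Tw=\tilde X^Tw=0$.*

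**Proof.** Take
$$Q:=\tilde X(\tilde X^TX)^{-1}\tilde X^T+\big(I-X(X^TX)^{-1}X^T\big).$$
The two identities follow by substitution, and both summands are positive semidefinite. If $w^TQw=0$, then $w=X\xi$ for some $\xi$, and $\tilde X^TX\xi=0$. Hence $w=0$. ∎

**Theorem 3.2.** *Let $k\ge5$ and $\gamma<\sqrt{k-4}/2$. There are $Q\in\mathbb R^{k\times k}$ and $v\in\mathbb R^k$ such that the barrier smoothing of $(\mathrm{QP}_{xv})$ is not $\gamma$-consistent at $x=0$.*

**Proof.** Let $a>1$ satisfy $(1+a)^2<ka$, and set
$$\beta:=(1,1,a,a,0,\dots,0)^T,\qquad\alpha:=(a,a,1,1,0,\dots,0)^T,\qquad\varepsilon_i:=(-1)^{i+1}.$$
For $X=[\beta,\mathbf 1]$ and $\tilde X=[\alpha,\mathbf 1]$, the matrix
$$\tilde X^TX=\begin{pmatrix}4a&2+2a\\2+2a&k\end{pmatrix}$$
is positive definite. Lemma 3.2 gives $Q$ with $Q\beta=\alpha$ and $Q\mathbf 1=\mathbf 1$. The vector
$$b:=\varepsilon\circ(\alpha-\beta)=(a-1)(1,-1,-1,1,0,\dots,0)^T$$
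is orthogonal to $\alpha$, $\beta$ and $\mathbf 1$, so $Qb=b$.

Define $v$ by (3.6). At $x=0$, the solution of (3.1) is $y=u=\sqrt r\,\mathbf 1$. Differentiation gives $(Q+I)y_r'(0)=v$. Hence, for every $r>0$,
$$y_r'(0)-\varepsilon\circ\beta=(Q+I)^{-1}b=b/2.\tag{3.7}$$
Since $b^TQ\beta=0$, Lemma 3.1 yields
$$\frac{\operatorname{dist}_H(y_r'(0),\partial y(0))^2}{R(1)^2}=\frac{(a-1)^2}{4a}=\frac14\Big(\frac{(1+a)^2}{a}-4\Big).$$
This tends to $(k-4)/4$ as $(1+a)^2/a\uparrow k$. ∎

**Remark 3.1.** Theorem 3.1 cannot be deduced from the inclusion in $M(\bar x)$. Let $k=2$, $\alpha=\beta=(1,1)^T$ and $\varepsilon=(1,-1)^T$. Define $Q$ by $Q\beta=\beta$ and $Q\varepsilon=\kappa\varepsilon$, where $\kappa>0$. The set $M(0)$ contains the derivative obtained by treating both constraints as inactive. Its $y$-part is $Q^{-1}v=(1+1/\kappa)\varepsilon$, which is at distance $\kappa^{-1/2}R(1)$ from $\partial y(0)$. This ratio is unbounded as $\kappa\downarrow0$, whereas Theorem 3.1 bounds the ratio for the barrier limits by $1$.

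## 4 Optimal pointwise smoothing

### 4.1 A lower bound for all pointwise smoothings

A pointwise smoothing of $(\mathrm{QP}_\theta)$ must use the single matrix $\nabla Y_r(0)$ for every line through $\theta=0$. We construct finitely many lines that no matrix can serve simultaneously.

**Theorem 4.1.** *Let $n\ge4$ and $k=n^2$. There are a symmetric positive definite $Q\in\mathbb R^{k\times k}$ and a finite set $\mathcal V\subset\mathbb R^k$ with the following property. For every $D\in\mathbb R^{k\times k}$, there is $v\in\mathcal V$ such that the solution mapping of $(\mathrm{QP}_{xv})$ satisfies*
$$\operatorname{dist}_H\big(Dv,\partial y(0)\big)\ge\sqrt{\frac{n-3}{2}}\ R(1)>0.\tag{4.1}$$
*Consequently, for every pointwise smoothing of $(\mathrm{QP}_\theta)$, there is $v\in\mathcal V$ for which it is not $\gamma$-consistent at $0$ for any $\gamma<\sqrt{(n-3)/2}$.*

**Proof.** (i) *The problem.* Index the coordinates by the cells of an $n\times n$ grid, and put $\delta:=1/(n(n-3))$. Let $\beta^i$ be the indicator vector of column $i$. Let $\alpha^i$ be the indicator vector of row $i$, plus $\delta e_{(i,i)}$. Each row meets each column once, so
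$$\big((\alpha^i)^T\beta^j\big)_{i,j}=\mathbf 1\mathbf 1^T+\delta I.$$
Lemma 3.2 gives $Q$ with $Q\beta^i=\alpha^i$ for all $i$. Let $\mathcal V$ consist of the vectors
$$v^{i,\varepsilon}:=Q(\varepsilon\circ\beta^i)+\varepsilon\circ\alpha^i,\qquad1\le i\le n,\quad\varepsilon\in\{-1,1\}^k.$$
By Lemma 3.1, each of these parametrizations has $R(1)^2=1+\delta$.

Let $\mathcal E$ be the space of arrays with zero diagonal, zero row sums and zero column sums. The $3n$ defining equations are linearly dependent, so $\dim\mathcal E\ge n^2-3n+1$. Let $P$ be the orthogonal projector onto $\mathcal E$.

This space is orthogonal to every $\alpha^i$ and $\beta^i$. Hence $QP=PQ=P$, and $\|w\|_H\ge\|Pw\|$ for all $w$. Since $P\beta^i=0$, the distance in (4.1) for $v=v^{i,\varepsilon}$ is at least $\|\Delta^{i,\varepsilon}\|$, where
$$\Delta^{i,\varepsilon}:=P\big(Dv^{i,\varepsilon}-\varepsilon\circ\beta^i\big).$$

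(ii) *Averaging.* Put $D_1:=P(DQ-I)$ and $D_2:=PD$. Summing over the cells $c$, we have
$$\Delta^{i,\varepsilon}=\sum_c\varepsilon_c\big(\beta_c^iD_1e_c+\alpha_c^iD_2e_c\big).$$
Choose $\varepsilon$ uniformly at random. The cross terms in $\|\Delta^{i,\varepsilon}\|^2$ have mean zero. Dropping the term of the cell $(i,i)$ gives
$$\mathbb E\|\Delta^{i,\varepsilon}\|^2\ge\sum_{j\ne i}\|D_1e_{(j,i)}\|^2+\sum_{j\ne i}\|D_2e_{(i,j)}\|^2.$$
Let $\Pi$ be the coordinate projector onto the off-diagonal cells. Then $\Pi P=P$, so $\|W\Pi\|_F\ge\|WP\|_F$ for every matrix $W$. Summing over $i$ yields
$$\sum_{i=1}^n\mathbb E\|\Delta^{i,\varepsilon}\|^2\ge\|D_1\Pi\|_F^2+\|D_2\Pi\|_F^2\ge\|PDP-P\|_F^2+\|PDP\|_F^2\ge\frac{\|P\|_F^2}{2}.$$
Since $\|P\|_F^2=\dim\mathcal E$, some pair $(i,\varepsilon)$ satisfies
$$\|\Delta^{i,\varepsilon}\|^2\ge\frac{n^2-3n+1}{2n}=\frac{n-3}{2}(1+\delta).\tag{4.2}$$
This proves (4.1).

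(iii) *Smoothings.* Apply (4.1) to $D=\nabla Y_r(0)$, for which $Dv=y_r'(0)$. Since $\mathcal V$ is finite, the same $v$ works along a sequence $r_j\downarrow0$. Then either $y_{r_j}'(0)$ is unbounded, or its cluster points violate (2.2). ∎

The matrix $D$ is arbitrary. The bound therefore also applies to any implicit differentiation rule that assigns one Jacobian to the degenerate problem $(\mathrm{QP}_0)$.

### 4.2 A smoothing that matches the lower bound

In (2.1), the barrier uses the weights $\lambda_i=u_i/s_i$. We now choose better ones. The argument is a diagonal version of John's ellipsoid argument [11]. The same fourth-root balancing is used for matrix factorizations in [8, Corollary 6.6].

**Lemma 4.1.** *For every symmetric positive definite $M\in\mathbb R^{n\times n}$, there is $\lambda\in\mathbb R^n$ with $\lambda>0$ such that, for all $\mu,\nu\ge0$,*
$$\sum_i\frac{\mu_i^2}{\lambda_i}\le\sqrt n\,\mu^TM\mu,\qquad\sum_i\lambda_i\nu_i^2\le\sqrt n\,\nu^TM^{-1}\nu.\tag{4.3}$$

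**Proof.** Consider the positive semidefinite matrices $X$ with nonnegative entries and $\operatorname{tr}(MX)\le1$. They form a compact convex set that contains a positive multiple of $I$. Let $X^*$ maximize $\sum_i\ln X_{ii}$ on this set, and put $\lambda_i:=\sqrt n\,X^*_{ii}$.

If $\mu\ge0$ and $\mu^TM\mu=1$, then $\mu\mu^T$ is feasible. First-order optimality gives $\sum_i\mu_i^2/X^*_{ii}\le n$, which is the first inequality.

The matrix $M^{1/2}X^*M^{1/2}$ is positive semidefinite with trace at most one, so $X^*\preceq M^{-1}$. For $\nu\ge0$, the nonnegativity of the entries gives
$$\sum_iX^*_{ii}\nu_i^2\le\nu^TX^*\nu\le\nu^TM^{-1}\nu.$$
This is the second inequality. ∎

Different sets of nearly degenerate constraints need different weights. We join the resulting models by averaging over a threshold on a logarithmic scale, a standard cutoff device.

**Theorem 4.2.** *Let $\delta>0$. Every regular family has a pointwise smoothing with the following property. For every parametrization, every $k\ge1$ and every point $\bar x$ with at most $k$ degenerate constraints, it is $\gamma$-consistent at $\bar x$ with*
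$$\gamma^2=\frac{(1+\delta)\sqrt k-1}{2}.$$

**Proof.** We first work near a point $\theta_0$, with index sets $\mathcal I_0,\mathcal J_0,\mathcal K_0$. Put $w(\theta):=U(\theta)-S(\theta)$, which is Lipschitz near $\theta_0$.

(i) *Smooth models.* Let $\sigma=(A,B,C)$ be admissible at $\theta_0$. Let $M_\sigma(\theta)$ be given by the formula in Lemma 2.1(a), evaluated at $(\theta,Z(\theta))$. This matrix is continuous near $\theta_0$. Choose $\lambda^\sigma$ for $M_\sigma(\theta_0)$ by Lemma 4.1, and consider
$$\Phi(\theta,z)=0,\qquad s_A=0,\qquad u_C=0,\qquad u_i+\lambda_i^\sigma s_i=0\quad(i\in B).\tag{4.4}$$
The point $Z(\theta_0)$ solves this system at $\theta_0$, and the Jacobian in $z$ is nonsingular there by Lemma 2.1(b).

By the implicit function theorem and continuity, there is an open ball $\mathcal N$ around $\theta_0$ on which the following statements hold for every such $\sigma$.

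- System (4.4) has a $C^1$ solution $Z^\sigma=(Y^\sigma,U^\sigma,S^\sigma)$ with bounded Jacobian.
- The distance $\|Z^\sigma(\theta)-Z(\theta)\|$ is at most a constant times the residual of $Z(\theta)$ in (4.4).
- The function $w$ is Lipschitz. Its components are positive on $\mathcal I_0$ and negative on $\mathcal K_0$, and these components are bounded away from zero.
- The inequalities (4.3) hold for $\lambda^\sigma$ and $M_\sigma(\theta)$, with the constant $(1+\delta)\sqrt{|B|}$.

In particular, uniformly on $\mathcal N$,
$$w_A(\theta)>0,\quad w_C(\theta)<0,\quad\|w_B(\theta)\|_\infty\le3\tau\quad\Longrightarrow\quad\|Y^\sigma(\theta)-Y(\theta)\|=O(\tau).\tag{4.5}$$

(ii) *The smoothing.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. For $\xi\in\mathbb R^m$, define
$$\psi_\sigma(\xi):=\prod_{i\in A\cap\mathcal J_0}\chi(\xi_i)\prod_{i\in C\cap\mathcal J_0}\chi(-\xi_i)\prod_{i\in B}\big(1-\chi(\xi_i)-\chi(-\xi_i)\big).$$
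These functions are nonnegative, and their sum over the admissible partitions is one.

Let $r$ be small enough that $\ell:=\ln(1/r)>2$. By mollification, choose a smooth $w^r$ with $\|w^r-w\|_\infty\le r^3$ on $\mathcal N$ and with a Lipschitz constant independent of $r$. Let $\pi_r$ be the probability measure $d\tau/(\ell\tau)$ on $[r^2,r]$. Define the $C^1$ mapping
$$Y_r(\theta):=\int\sum_\sigma\psi_\sigma\big(w^r(\theta)/\tau\big)\,Y^\sigma(\theta)\,d\pi_r(\tau).\tag{4.6}$$
If $w^r(\theta)/\tau$ lies in the support of $\psi_\sigma$, the hypotheses of (4.5) hold. Hence $\|Y_r-Y\|=O(r)$ on $\mathcal N$.

The gradients of the functions $\psi_\sigma$ sum to zero. Therefore
$$\nabla Y_r=\int\sum_\sigma\Big(\psi_\sigma(w^r/\tau)\,\nabla Y^\sigma+(Y^\sigma-Y)\,\nabla_\theta\big[\psi_\sigma(w^r/\tau)\big]^T\Big)\,d\pi_r(\tau).$$
The integrand is uniformly bounded, because the second term is $O(\tau)\cdot O(1/\tau)$ by (4.5).

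Call $\tau$ *separating* for $\theta$ if no number $|w_i^r(\theta)|$ with $i\in\mathcal J_0$ lies in $[\tau/\ell,\tau\ell]$. The other values of $\tau$ have total measure at most $2m(\ln\ell)/\ell$. For a separating $\tau$, exactly one $\psi_\sigma$ equals one near $w^r(\theta)/\tau$, and the integrand is $\nabla Y^\sigma(\theta)$. We say that $\tau$ *selects* this $\sigma$.

Let $m_r^\sigma(\theta)$ be the $\pi_r$-measure of the thresholds that select $\sigma$. As $r\downarrow0$, uniformly on $\mathcal N$,
$$\nabla Y_r(\theta)=\sum_\sigma m_r^\sigma(\theta)\nabla Y^\sigma(\theta)+o(1),\qquad\sum_\sigma m_r^\sigma(\theta)=1-o(1).\tag{4.7}$$

(iii) *Consistency.* Take a parametrization with $\bar\theta:=\theta(\bar x)\in\mathcal N$, and let $x_j\to\bar x$ and $r_j\downarrow0$. By (4.7), the Jacobians $\nabla y_{r_j}(x_j)$ are bounded. Each cluster point is a convex combination of matrices
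$$V^\sigma:=\nabla Y^\sigma(\bar\theta)\nabla\theta(\bar x),$$
where each $\sigma$ is selected at $\theta(x_j)$ by thresholds $\tau_j\in[r_j^2,r_j]$ along a subsequence. Since (2.2) is convex in $V$, it suffices to prove it for one such $V^\sigma$.

We have $r_j^3=o(\tau_j)$. By the definition of selection,
$$\frac{w_i(\theta(x_j))}{\tau_j}\to\begin{cases}+\infty,&i\in A,\\0,&i\in B,\\-\infty,&i\in C.\end{cases}\tag{4.8}$$
Thus $w_A(\bar\theta)\ge0$, $w_B(\bar\theta)=0$ and $w_C(\bar\theta)\le0$. It follows that $\sigma$ is admissible at $\bar x$, that $|B|\le k$, and that $Z^\sigma(\bar\theta)=Z(\bar\theta)$.

Fix $h$ and write $\lambda=\lambda^\sigma$. Differentiating (4.4) shows that $V^\sigma h=\eta^*$, where $\zeta^*\in\mathcal Z_\sigma(h)$ and $\mu_i^*+\lambda_i\nu_i^*=0$ for $i\in B$.

Apply Lemma 2.2 with $z_j=z(x_j)$, and put $\zeta^\pm:=\zeta(\pm1)$. By (4.8) and complementarity, $\zeta^\pm\in\mathcal Z_\sigma(\pm h)$. Also by (4.8), the vectors $\mu_B^\pm$ and $\nu_B^\pm$ are nonnegative and complementary for each choice of sign. Since $\zeta(0)=0$, both $\eta^+$ and $-\eta^-$ belong to $\partial y(\bar x)h$. Define
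$$\zeta^\circ:=\tfrac12(\zeta^+-\zeta^-)\in\mathcal Z_\sigma(h),\qquad\hat\zeta:=\tfrac12(\zeta^++\zeta^-)\in\mathcal Z_\sigma(0).$$
Then $\eta^\circ\in\partial y(\bar x)h$, $\|\hat\eta\|_H\le R(h)$, $\hat\mu_B\ge0$ and $\hat\nu_B\ge0$.

For $i\in B$, let $t^\pm:=\mu_i^\pm-\lambda_i\nu_i^\pm$. Complementarity gives $|t^\pm|=\mu_i^\pm+\lambda_i\nu_i^\pm$. Hence
$$|\mu_i^\circ+\lambda_i\nu_i^\circ|=\tfrac12\big||t^+|-|t^-|\big|\le\tfrac12|t^++t^-|=|\hat\mu_i-\lambda_i\hat\nu_i|.$$
By Lemma 2.1(a), with $M=M_\sigma(\bar\theta)$,
$$\hat\mu_B^TM\hat\mu_B=\hat\nu_B^TM^{-1}\hat\nu_B=\hat\mu_B^T\hat\nu_B=\|\hat\eta\|_H^2.$$
Combining these facts with (2.1) and the choice of $\lambda$, we obtain
$$\|V^\sigma h-\eta^\circ\|_H^2\le\frac14\sum_{i\in B}\Big(\frac{\hat\mu_i^2}{\lambda_i}+\lambda_i\hat\nu_i^2-2\hat\mu_i\hat\nu_i\Big)\le\frac{(1+\delta)\sqrt k-1}{2}\,R(h)^2.$$

(iv) *Globalization.* Cover $\Theta$ by such balls, with local smoothings $Y_r^{(a)}$. Take a locally finite smooth partition of unity $\{\phi_a\}$ subordinate to the cover and independent of $r$. For $Y_r:=\sum_a\phi_aY_r^{(a)}$, we have
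$$\nabla Y_r=\sum_a\phi_a\nabla Y_r^{(a)}+\sum_a\big(Y_r^{(a)}-Y\big)\nabla\phi_a^T.$$
The last sum tends to zero locally uniformly. Every limiting Jacobian is therefore a convex combination of matrices that satisfy (2.2). ∎

**Corollary 4.1.** *For every $k\ge1$,*
$$\frac{\lfloor\sqrt k\rfloor-3}{2}\le\gamma_k^2\le\frac{\sqrt k-1}{2}.$$

**Proof.** The lower bound is trivial for $k<16$. Otherwise, apply Theorem 4.1 with $n=\lfloor\sqrt k\rfloor$. For the upper bound, let $\delta\downarrow0$ in Theorem 4.2. ∎

## 5 Stationarity of limit points

Let $\varphi_r(x):=F(x,y_r(x))$. Put
$$\bar R:=\sup_{\|h\|\le1}R(h),\qquad\|c\|_*:=\max\{c^T\eta:\|\eta\|_H\le1\}.$$

**Theorem 5.1.** (a) *Suppose that Assumption 2.1 holds and that $y_r$ is $\gamma$-consistent at $\bar x$. If $x_j\to\bar x$, $r_j\downarrow0$ and $\nabla\varphi_{r_j}(x_j)\to0$, then*
$$\operatorname{dist}\big(0,\partial\varphi(\bar x)\big)\le\gamma\,\|\nabla_yF(\bar x,\bar y)\|_*\,\bar R.$$

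(b) *Take any pointwise smoothing of the family in Theorem 4.1, and let $0<\gamma<\sqrt{(n-3)/2}$. There are $v\in\mathcal V$ and a linear $F$ with $\|\nabla_yF\|_*=1$ such that*
$$\varphi(x)=\gamma\bar R\,x,\qquad\bar R>0,$$
*and such that $\varphi_{r_j}$ has local minimizers $x_j\to0$ along a sequence $r_j\downarrow0$.*

(c) *For $k\ge5$ and $0<\gamma<\sqrt{k-4}/2$, the conclusion of (b) holds for the barrier smoothing on an instance from Theorem 3.2.*

**Proof.** (a) A cluster point $V$ of $\nabla y_{r_j}(x_j)$ satisfies $\nabla_xF+V^T\nabla_yF=0$ at $(\bar x,\bar y)$. By the chain rule [5, Theorem 2.6.6], $\partial\varphi(\bar x)=\nabla_xF+\partial y(\bar x)^T\nabla_yF$. Thus, for $\|h\|\le1$,
$$\min_{\xi\in\partial\varphi(\bar x)}\xi^Th=\min_{V'\in\partial y(\bar x)}\nabla_yF^T(V'h-Vh)\le\gamma\|\nabla_yF\|_*\bar R.$$
The maximum of the left side over $\|h\|\le1$ is $\operatorname{dist}(0,\partial\varphi(\bar x))$.

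(b) By (4.2), there are a pair $(i,\varepsilon)$ and a sequence $r_j\downarrow0$ such that, for $v=v^{i,\varepsilon}$, the vectors
$$\Delta_j:=P\big(y_{r_j}'(0)-\varepsilon\circ\beta^i\big)$$
have norm at least $\sqrt{(n-3)/2}\,\bar R$. Along a subsequence, $-\Delta_j/\|\Delta_j\|$ converges to a unit vector $c\in\mathcal E$. Since $Qc=c$, we have $\|c\|_*=1$. Define
$$F(x,y):=c^Ty+\big(\gamma\bar R-c^T(\varepsilon\circ\beta^i)\big)x.$$
Lemma 3.1 and $c^T\beta^i=0$ give $\varphi(x)=\gamma\bar Rx$. On the other hand, for large $j$,
$$\varphi_{r_j}'(0)=c^T\Delta_j+\gamma\bar R<0.$$
For each fixed $t>0$, we also have $\varphi_{r_j}(t)>\varphi_{r_j}(0)$ for large $j$. Hence the minimum of $\varphi_{r_j}$ on $[0,t]$ is attained in $(0,t)$. A diagonal argument with $t\downarrow0$ gives the required minimizers.

(c) Choose $a$ in the proof of Theorem 3.2 so that $\|b\|/2>\gamma\bar R$. Repeat the argument of (b) with $\Delta_j=b/2$ from (3.7) and $c=-b/\|b\|$. ∎

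With upper level constraints and convergent multipliers, part (a) applies to the upper level Lagrangian in place of $F$. Parts (b) and (c) do not conflict with the gradient consistency theorem of [16], which refers to the larger set $M(\bar x)$.

## 6 Conclusions

Under linear independence and the strong second-order sufficient condition, the limiting barrier Jacobians lie within $\sqrt{k/2}$ radii of the Clarke Jacobian in every direction, and this order is sharp. Other pointwise smoothings can reduce the worst-case constant to $(1+o(1))k^{1/4}/\sqrt2$, and no further. A better guarantee of this form requires information on how the upper level variable enters the lower level problem.

Two questions remain open. The leading constant for the barrier is determined here only within the interval $[1/2,\,1/\sqrt2]$. Also, although the weights of Lemma 4.1 solve a convex program, we do not claim that the smoothing (4.6) can be evaluated efficiently.
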